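# The Price of a Glimpse: Minimax Learning of Vector-Valued Predictors from Few Observations per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

In conditional stochastic optimization, and in learning with limited attribute observation, a loss is applied to an $r$-dimensional prediction that must be estimated from $k$ observations of each example. Plugging in an average leaves an error of order $k^{-1/2}$ for Lipschitz losses and $k^{-1}$ for smooth ones, however large the number $n$ of examples. We determine when this error can be avoided. Once $n$ exceeds a fixed polynomial in the problem size, the minimax excess risk for convex Lipschitz losses is, up to absolute constants,
$$\frac1{\sqrt k}\min\left\{1,\sqrt{\frac{r}{\min\{k,\log n\}}}\right\},$$
and for smooth losses it is the square of this quantity. The plug-in rate is therefore optimal exactly when $r\gtrsim\min\{k,\log n\}$. The upper bound uses a signed estimator whose expectation is a probability measure concentrated near the true prediction. It needs only a variance bound, which adaptive dropout supplies for every subquadratic norm.

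## 1 Introduction

Many learning problems apply a loss to a quantity that can only be sampled. They take the form
$$\underset{w}{\text{minimize}}\quad \mathcal L(w)=\mathbb E\,f(\bar g(w)),\tag{1}$$
where each random example determines a loss $f$ and a prediction $\bar g(w)\in\mathbb R^r$. In *conditional stochastic optimization* [13], $\bar g$ is a conditional expectation, and the learner receives $k$ inner samples of it. With *limited attribute observation* [6, 10], the prediction is $Wx$, and the learner may read $k$ coordinates of each training input $x$. The standard approach in both settings is to plug an unbiased estimate of $\bar g(w)$ into $f$. The resulting bias is of order $k^{-1/2}$, or $k^{-1}$ if $f$ is smooth [5, 13].

It has been unclear whether this bias is a property of the method or of the data. The lower bounds of Hu et al. [13] concern gradient oracles whose bias is prescribed. Extrapolation reduces the bias under higher-order smoothness [11], while multilevel and randomized series estimators [7, 10, 12] control the number of observations only on average. For scalar predictions, Bullins, Hazan, and Koren [5] proved that a hard attribute budget forces some error, leaving open both its size and the treatment of more general losses. The closest sharp rate concerns a different task: a population of coin biases can be estimated to accuracy $1/k+1/\sqrt{k\log n}$ from $k$ tosses per coin [20, 21].

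We find the minimax excess risk of (1) in both models and in every output dimension. Table 1 summarizes the answer. The plug-in rate can always be improved when $r$ is small, even with heavy-tailed noise whose law varies between examples. It cannot be improved once $r$ is logarithmic in $n$.

**Table 1.** Minimax excess risk up to absolute constants (Theorem 5).

| Regime | Lipschitz losses | Smooth losses |
|---|---|---|
| $r\ge\min\{k,\log n\}$ | $1/\sqrt k$ | $1/k$ |
| $r\le\log n\le k$ | $\sqrt{r/(k\log n)}$ | $r/(k\log n)$ |
| $r\le k\le\log n$ | $\sqrt r/k$ | $r/k^2$ |

We prove the upper bounds by allowing an estimator of a mean to place negative weight on its guesses. With $D$ samples, such an estimator achieves error $\sqrt r/D$, and we pay for its weights of size $6^D$ with additional examples. We prove the lower bounds by spreading a secret across the output coordinates, so that concentrating the observations on a few of them reveals almost nothing.

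For those who collect data, the result says that accuracy $\delta$ for a Lipschitz loss requires order $\min\{\sqrt r/\delta,\,1/\delta^2\}$ observations per example in the worst case, even with unlimited examples. For those who design debiasing methods, it says that improvements in high output dimension must use more than convexity and smoothness.

## 2 Background

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Vector norms are Euclidean, $W_j$ is the $j$th column of $W$, and $\odot$ is element-wise multiplication. The *variance* of a random vector is $\mathbb E\|Z-\mathbb EZ\|^2$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass, and for a polynomial it is the sum of the absolute coefficients. We write
$$\Lambda=\min\{k,\log(en)\},\qquad \varepsilon(r,k,n)=k^{-1/2}\min\{1,\sqrt{r/\Lambda}\}.$$

### 2.1 Two Observation Models

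A *loss* is a convex, 1-Lipschitz function $f:\mathbb R^r\to\mathbb R$ with $\beta$-Lipschitz gradient. Here $\beta\in[1,\infty]$, and $\beta=\infty$ imposes no smoothness. The label of an example is absorbed into its loss, which the learner sees in full. After $n$ i.i.d. examples, the learner returns a feasible $\widehat w$. The *minimax excess risk* is the infimum over learners of the supremum over example distributions of $\mathbb E\mathcal L(\widehat w)-\min\mathcal L$.

**Inner Samples.** The feasible set is a Euclidean unit ball of any finite dimension. An example consists of $f$ and a hidden distribution over affine maps $g$ with mean $\bar g$. We assume that $g(w)$ has variance at most 1 for each feasible $w$, and that $\mathbb E\|\nabla g\|_{\rm op}^2\le1$. The learner sees $k$ independent draws of $g$.

**Attributes.** An example consists of $f$ and an input $x\in\mathcal X\subset\mathbb R^d$, with $\bar g(W)=Wx$. The feasible set is $\{W\in\mathbb R^{r\times d}:\Omega(W)\le1\}$, where $\Omega$ and $\mathcal X$ are defined next. The learner adaptively reads at most $k\le d$ coordinates of each input and may interleave queries to different examples.

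### 2.2 Adaptive Dropout as Inner Sampling

We consider the subquadratic norms given by the "$\eta$-trick" [2]. Let $\mathcal H\subset[0,1]^d$ be compact and convex, with $\max_{\eta\in\mathcal H}\eta_j=1$ for every $j$. With the convention $0/0=0$, set
$$\Omega(W)^2=\min_{\eta\in\mathcal H}\sum_j\frac{\|W_j\|^2}{\eta_j},\qquad \mathcal X=\Big\{x:\sum_j\eta_jx_j^2\le1\ \text{ for all }\eta\in\mathcal H\Big\}.\tag{2}$$
Taking $\mathcal H=\{\mathbf 1\}$ gives the Frobenius norm with inputs in the Euclidean ball. The simplex gives the group lasso norm with inputs in the cube. In all cases, $\|W\|_F\le\Omega(W)$ and $|x_j|\le1$.

Consider the mask $s=e_J/\alpha_J$, where $J=j$ with probability $\alpha_j$. The masked prediction $W(s\odot x)$ reads one attribute and has mean $Wx$. Its second moment is the diagonal Tikhonov penalty $\sum_jx_j^2\|W_j\|^2/\alpha_j$.

LeJeune, Javadi, and Baraniuk [16] showed that adapting dropout rates to the weights performs the $\eta$-trick on such a penalty. We use this correspondence to choose $\alpha$. For $W\ne0$, let $\widehat\eta$ attain the minimum in (2), and take $\alpha_j=\|W_j\|^2/(\widehat\eta_j\Omega(W)^2)$. These numbers sum to one, and for feasible $W$,
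$$\mathbb E\|W(s\odot x)\|^2=\Omega(W)^2\sum_{j:W_j\ne0}\widehat\eta_jx_j^2\le1.\tag{3}$$
Each attribute thus provides one inner sample at the current $W$. For $\ell_1$ and $\ell_2$, this recovers the sampling rules of [6, 8, 10].

## 3 Debiasing as Signed Estimation

A *signed estimator of degree $D$* measurably assigns to $z_1,\dots,z_D\in\mathbb R^r$ a signed measure $M(z_1,\dots,z_D)$ on $\mathbb R^r$, with uniformly bounded absolute mass. We require that
$$\nu_p=\mathbb E_{Z_1,\dots,Z_D\sim p}\,M(Z_1,\dots,Z_D)$$
be a probability measure for *every* distribution $p$, where the samples are independent. We refer to $u\sim\nu_p$ as the *output*, although it is never actually sampled.

Ordinary estimators are signed estimators with $M$ a point mass. Signed estimators are closed under products over disjoint samples and under pushforward by measurable maps. We may therefore combine their outputs as we would independent random variables, with the degrees adding.

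Our construction uses ideas from quantum mean estimation. The rate $\sqrt r/D$ is, up to logarithms, the quantum rate of Cornelissen, Hamoudi, and Jerbi [9], and the polynomial method [3] converts quantum algorithms into polynomials. We use the Fourier readout of [9, 14] and the Cayley transform of Kothari and O'Donnell [15], which were combined in the quantum setting by Tang [19]. The proofs below are entirely classical and lose no logarithmic factors.

Fix $\zeta=10^{-4}$. We begin by estimating a phase.

**Lemma 1.** *For each $T\ge1$, there is a bounded continuous statistic of at most $CT$ i.i.d. copies of a real variable $Y$ whose expectation $Q$ satisfies $|Q|\le1+\zeta$ for every law of $Y$. If $\mathbb EY^2<\infty$, then also*
$$|Q-e^{iT\mathbb EY}|^2\le\zeta(6+4\mathbb EY^2).$$

*Proof.* For $|z|<1$, define
$$\gamma(y)=\frac{1+iy}{1-iy},\qquad K(z,y)=\frac{1-z\gamma(y)}{1+z\gamma(y)},\qquad \Phi(z)=e^{-T\,\mathbb EK(z,Y)}=\sum_{j\ge0}c_jz^j.$$
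Since $|\gamma|=1$, we have $\operatorname{Re}K\ge0$, so $|\Phi|\le1$. Moreover, $K=1+2\sum_{l\ge1}(-\gamma z)^l$. Hence $c_j$ is a polynomial of total degree at most $j$ in the moments $\mathbb E\gamma(Y)^l$. Using a separate sample for each factor, we can write $c_j$ as the expectation of a bounded continuous statistic of $j$ samples.

Let $\kappa=\zeta/T$ and $\varrho=(1-\kappa)/(1+\kappa)\le e^{-2\kappa}$. Direct substitution gives
$$K(\varrho,y)+iy=\frac{\kappa(1+y^2)}{1-i\kappa y}.$$
Because $e^{-z}$ is 1-Lipschitz on the right half-plane,
$$|\Phi(\varrho)-e^{iT\mathbb EY}|\le\min\{2,\zeta(1+\mathbb EY^2)\}.$$

We truncate the series with Babenko's multipliers [1]. Take $D=\lceil\log(1/\zeta)/(2\kappa)\rceil\le CT$ and $Q=\sum_{j\le D}(\varrho^j-\varrho^{2D-j})c_j$. Then
$$\Phi(\varrho)-Q=\varrho^D\sum_{j\ge0}\varrho^{|j-D|}c_j.$$
The sum is the Poisson integral at $\varrho$ of the boundary values of $z^{-D}\Phi(z)$, so its modulus is at most 1. Thus $|\Phi(\varrho)-Q|\le\zeta$. Both claims follow, the second from $(\zeta+\min\{2,a\})^2\le2\zeta^2+4a$. ∎

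Because $Q$ is bounded for every law, we can apply Lemma 1 in all directions at once, including those in which the variance is large.

**Lemma 2.** *For each $\delta>0$, there is a signed estimator of degree at most $C(1+\sqrt r/\delta)$ with the following property. If $p$ has mean $\mu$ and variance at most 1, then $\nu_p\{\|u-\mu\|\le\delta\}\ge0.9$.*

*Proof.* Set $T=\max\{1,5\sqrt r/\delta\}$, and condition on one sample $Z_0$. For $t\in\mathbb R^r$, let $Q_t$ be the expectation in Lemma 1 for $Y=\langle t,Z-Z_0\rangle$. Let $\varphi$ be the square root of the standard Gaussian density, and define
$$\psi(t)=\frac{\varphi(t)\,e^{iT\langle t,Z_0\rangle}Q_t}{1+\zeta}.$$
Then $\|\psi\|_{L^2}\le1$ for every $p$. Replacing $Q_t$ by its statistic on each of two disjoint groups of samples gives conditionally independent random functions $\Psi_1,\Psi_2$. Both have mean $\psi$ and uniformly bounded $L^2$ norm.

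Denote by a hat the unitary transform $\widehat\psi(u)=(T/2\pi)^{r/2}\int\psi(t)e^{-iT\langle t,u\rangle}dt$, and set
$$M=\operatorname{Re}\big(\widehat\Psi_1\overline{\widehat\Psi_2}\big)\,du+\big(1-\operatorname{Re}\langle\Psi_1,\Psi_2\rangle\big)\,\mathrm{Dirac}_{Z_0}.$$
Its conditional expectation is $|\widehat\psi|^2du+(1-\|\psi\|_{L^2}^2)\,\mathrm{Dirac}_{Z_0}$, which is a probability measure.

For accuracy, compare $\psi$ with $\psi_*(t)=\varphi(t)e^{iT\langle t,\mu\rangle}$. We have $\int\varphi(t)^2\langle t,v\rangle^2dt=\|v\|^2$ and $\mathbb E\|Z-Z_0\|^2\le2$. Lemma 1 and Jensen's inequality therefore give
$$\mathbb E_{Z_0}\|\psi-\psi_*\|_{L^2}\le\zeta+\sqrt{14\zeta}<0.04.$$
Now $|\widehat\psi_*|^2$ is the density of $\mathcal N(\mu,I/(4T^2))$. By Markov's inequality, it gives mass at least $0.99$ to the ball of radius $\delta$ about $\mu$. The triangle inequality in $L^2$ of this ball, followed by Jensen's inequality, shows that $\nu_p$ gives the ball mass at least $(0.99-0.04)^2>0.9$. ∎

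We can now state the central estimate.

**Theorem 3.** *For all integers $r,D\ge1$ and every $\sigma>0$, there is a signed estimator of degree $D$ with $\|M\|_1\le6^D$ such that*
$$\Big(\int\|u-\mu\|^2\,d\nu_p(u)\Big)^{1/2}\le\frac{C\sigma\sqrt r}{D}$$
*whenever $p$ has mean $\mu$ and variance at most $\sigma^2$.*

*Proof.* By scaling, take $\sigma=1$. We first show that, for $\delta\in(0,1]$, degree $C\sqrt r/\delta$ suffices for root mean square error $4\delta$. This gives the error bound when $D\ge C\sqrt r$, leaving surplus samples unused. For smaller $D$, a single sample suffices.

Following [18], define the *center* of a list of points as the member with the smallest ball around it containing more than half of the list. If more than half of the points are within $t$ of $\mu$, this ball has radius at most $2t$ and contains one of those points. The center is then within $3t$ of $\mu$.

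Let $\delta_i=2^i\delta$, and let $I$ be the least index with $\delta_I\ge16/\delta$. Let $u_I$ be the center of three ordinary samples. Chebyshev's inequality gives $\Pr(\|u_I-\mu\|>t)\le243\,t^{-4}$, so
$$\mathbb E(\|u_I-\mu\|-\delta_I)_+^2\le243/\delta_I^2\le\delta^2.$$
For $0\le i<I$, let $v_i$ be the center of $6(i+1)$ independent outputs of Lemma 2 at accuracy $\delta_i/3$. By the Chernoff bound, the event $B_i=\{\|v_i-\mu\|>\delta_i\}$ has probability at most $0.6^{6(i+1)}\le16^{-(i+1)}$.

Obtain $u_i$ by moving from $u_{i+1}$ toward $v_i$, stopping on arrival or after distance $3\delta_i$. Write $E_i=(\|u_i-\mu\|-\delta_i)_+$. Outside $B_i$, either $u_i=v_i$ and $E_i=0$, or
$$\|u_i-\mu\|\le\|u_{i+1}-v_i\|-3\delta_i+\delta_i\le\|u_{i+1}-\mu\|-\delta_i.$$
In both cases $E_i\le E_{i+1}$. On $B_i$, the step length gives $E_i\le E_{i+1}+4\delta_i$. By Minkowski's inequality,
$$(\mathbb E\|u_0-\mu\|^2)^{1/2}\le\delta+\delta+\sum_{i<I}4\delta_i\,4^{-(i+1)}\le4\delta.$$
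The degree is at most $3+C\sum_{i<I}(i+1)(1+\sqrt r/\delta_i)\le C\sqrt r/\delta$, because $I\le5+2\log_2(1/\delta)$.

It remains to bound the mass. Average $M$ over permutations of its arguments, which leaves $\nu_p$ unchanged. For nonempty $S\subseteq\{1,\dots,D\}$, let $p_S$ be the empirical distribution of $(z_j)_{j\in S}$. Then $|S|^D\nu_{p_S}$ is the sum of $M(z_{j_1},\dots,z_{j_D})$ over $(j_1,\dots,j_D)\in S^D$. Inclusion–exclusion retains only the permutations:
$$M(z_1,\dots,z_D)=\frac1{D!}\sum_{S\ne\emptyset}(-1)^{D-|S|}|S|^D\nu_{p_S}.$$
Each $\nu_{p_S}$ is a probability measure, so $\|M\|_1\le2^DD^D/D!\le(2e)^D\le6^D$. ∎

With $n$ examples we can afford weights that are a small power of $n$. This limits the degree to order $\log n$, and we spend the remaining samples on ordinary averaging.

**Corollary 4.** *Given $m$ samples of variance at most 1 and any $n\ge1$, there is a signed estimator with $\|M\|_1\le7n^{1/8}$ and root mean square error at most $C\varepsilon(r,m,n)$.*

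*Proof.* Let $L=\min\{m,\log(en)\}$. If $r\ge L$, use the point mass at the sample mean. Otherwise, take $D=\lceil L/16\rceil$, so that $6^D\le7n^{1/8}$. Apply Theorem 3 to the means of $D$ groups of size $\lfloor m/D\rfloor$. These have variance at most $2D/m$, so the error is at most $C\sqrt{r/(mD)}$. ∎

## 4 The Observation Models and Their Minimax Rates

Our main result gives the same rate in both models.

**Theorem 5.** *Let $r\ge1$, $k\ge2$, $\beta\in[1,\infty]$, and $\varepsilon=\varepsilon(r,k,n)$. The minimax excess risk lies between $c\min\{\varepsilon,\beta\varepsilon^2\}$ and $C\min\{\varepsilon,\beta\varepsilon^2\}$ in each of the following settings:*

1. *the inner sample model, with $n\ge k^4$;*
2. *the attribute model, for every $\mathcal H$, with $d\ge Ck$ and $n\ge k^2d^4$.*

*The lower bounds hold for all $n\ge1$, and the upper bounds do not need $d\ge Ck$.*

We prove the upper bounds here and the lower bounds in Section 5.

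### 4.1 Signed Gradient Descent

Suppose that the feasible set is closed and convex, contains $0$, and lies in the Euclidean unit ball. Suppose also that, at any feasible $w$, a fresh example supplies:

- $m$ i.i.d. unbiased estimates of $\mu=\bar g(w)$, with variance at most 1;
- an independent unbiased estimate $\widehat J$ of $J=\nabla\bar g$, with $\mathbb E\|\widehat J\|_{\rm op}^2\le\Gamma^2$.

Independence is conditional on $w$ and the example. Form $M$ by Corollary 4, let $f'(u)$ be the minimum-norm subgradient, and set
$$\widehat\nabla=\widehat J^{\top}\!\int f'(u)\,dM(u).$$
Its second moment is at most $A^2$, where $A=7n^{1/8}\Gamma$. Run $n$ steps of projected gradient descent from $w_1=0$ with step size $1/(A\sqrt n)$, and return the average iterate.

**Proposition 6.** *If $n\ge(m\Gamma)^4$, the expected excess risk is at most $C\min\{\varepsilon,\beta\varepsilon^2\}$, where $\varepsilon=\varepsilon(r,m,n)$.*

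*Proof.* Let $w_*$ minimize $\mathcal L$. For every $u$, convexity gives
$$f(\bar g(w))-f(\bar g(w_*))\le\langle J^\top f'(u),w-w_*\rangle+\big[f(\mu)-f(u)-\langle f'(u),\mu-u\rangle\big].$$
The bracket is at most $\min\{2\|u-\mu\|,\beta\|u-\mu\|^2/2\}$. Since $\mathbb EM$ is a probability measure, we may integrate the inequality against it. Averaging also over the example yields
$$\mathcal L(w)-\mathcal L(w_*)\le\langle\mathbb E\widehat\nabla,w-w_*\rangle+C\min\{\varepsilon,\beta\varepsilon^2\}.$$
Telescoping $\|w_t-w_*\|^2$ bounds the expected average of the inner products by
$$\frac A{\sqrt n}\le\frac{7n^{-1/8}}m\le\frac{C}{m\log(en)}\le C\varepsilon^2.$$
Finally, $\varepsilon^2\le\min\{\varepsilon,\beta\varepsilon^2\}$, and Jensen's inequality passes the bound to the average iterate. ∎

**Inner Samples.** Use one draw for $\widehat J$ and the other $m=k-1$ for $M$. Here $\Gamma=1$.

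**Attributes.** Use $m=\lfloor k/2\rfloor$ adaptive masks from Section 2.2 for $M$. They satisfy the variance bound by (3), and at $W=0$ the prediction is known exactly. Independently, read a uniform subset of $m$ coordinates and scale them by $d/m$. This gives an unbiased $\widehat x$ with $\mathbb E\|\widehat x\|^2=(d/m)\|x\|^2\le d^2/m$. The map $\widehat J:W\mapsto W\widehat x$ then has $(m\Gamma)^4\le k^2d^4$. For the Frobenius norm, $\|x\|\le1$, so $n\ge k^2d^2$ suffices.

In both cases $m\ge k/3$, so $\varepsilon(r,m,n)\le3\varepsilon(r,k,n)$. This proves the upper bounds in Theorem 5. When $r\ge\Lambda$, the algorithm is simply the plug-in method.

### 4.2 Neural Networks

The estimator itself does not use convexity. In particular, $W$ may be the first layer of a network, with $f$ comprising all later layers and the loss.

**Corollary 7.** *In the attribute model, fix a feasible $W$, and let each $f$ be any 1-Lipschitz function with values in $[-1,1]$. If $n\ge k^2$, then $\mathbb Ef(Wx)$ can be estimated with mean absolute error at most $C\varepsilon(r,k,n)$. If $d\ge Ck$, this order is optimal for some $W$.*

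*Proof.* Form $M$ from $k$ adaptive masks, and average $\int f\,dM$ over the examples. The bias is at most $C\varepsilon$, and the standard deviation is at most $7n^{-3/8}\le7n^{-1/8}/\sqrt k\le C\varepsilon$. Optimality is shown at the end of Section 5. ∎

## 5 Matching Lower Bounds

We construct two input distributions whose predictions are far apart but which $k$ queries per example cannot distinguish. We then build a loss that makes their difference matter.

### 5.1 Hiding a Codeword

The basic component hides one bit in a block of attributes. It is closely related to the approximate indistinguishability bound of Bogdanov et al. [4], but we need control of second moments and no polynomial prefactor. Appendix A gives the proof.

**Lemma 8.** *Let $1\le m\le q$ be integers, let $N\ge250q$ be even, and set $G=\lfloor N/(250\sqrt{mq})\rfloor$. There are laws $P_0,P_1$ with disjoint supports in $\{-2m,\dots,2m\}$ and second moments at most an absolute constant $C_1$ such that the following holds. Draw $u\sim P_y$, and then draw a uniform string in $\{0,1\}^N$ with $N/2+Gu$ ones. The laws of its first $q$ bits for $y=0$ and $y=1$ are within total variation distance $e^{-m}$. They are identical if $m=q$.*

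We use $b$ blocks, with parameters
$$b=\min\{\max\{r-1,1\},\lfloor\Lambda\rfloor\},\qquad q=\lceil20k/b\rceil,\qquad N=2\lfloor d/(4b)\rfloor,$$
$$\delta=2^{-20}(2n)^{-20/b},\qquad m=\min\{q,\lceil\log(1/\delta)\rceil\}.$$
Since $b\le\Lambda$, we have $q\le21k/b$ and $m\le35\Lambda/b$. For $d\ge21000k$, we have $N\ge d/(4b)\ge250q$. Lemma 8 therefore applies and gives distance at most $\delta$. Writing $h=G/d$, we obtain
$$c\,\varepsilon(r,k,n)\le h\sqrt b\le1/2.\tag{4}$$
The first inequality uses $h\ge1/(2000\,b\sqrt{mq})\ge c/\sqrt{k\Lambda}$ and $b\ge\min\{r,\Lambda\}/2$. The second uses $bG\le bN\le d/2$.

**The Code.** Let $t=\lfloor b/10\rfloor$. A Hamming ball of radius $t$ in $\mathbb F_2^b$ has size $V<2^{b/2}$, by the entropy bound. Choose a maximal linear code having no nonzero word of weight at most $t$. By maximality, its radius-$t$ balls cover the space, so its dual $\mathcal C_+$ has at most $V$ words. Since $V^2<2^b$, some coset $\mathcal C_-$ of $\mathcal C_+$ is at distance greater than $t$ from $\mathcal C_+$. Under the uniform law on either set, any $t$ coordinates are independent fair bits.

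**The Inputs.** Under hypothesis $\pm$, draw $y$ uniformly from $\mathcal C_\pm$. Generate the blocks independently from Lemma 8, using $u_i\sim P_{y_i}$ for block $i$. Let $\xi\in[-1,1]^d$ consist of these bits minus $1/2$, followed by $d_0=d-bN\ge d/2$ ones. Define
$$a=h\sum_{i\le b}u_ie_i\in\mathbb R^r.$$
Its supports $\mathcal A_+$ and $\mathcal A_-$ under the two hypotheses are finite, and
$$\operatorname{dist}(\mathcal A_+,\mathcal A_-)\ge\rho:=h\sqrt{b/10},\qquad \mathbb E_\pm\|a\|^2\le C_1h^2b.\tag{5}$$

We place these inputs in $\mathcal X$ by Lozanovskii's factorization [17]. Let $\eta^*$ maximize $\sum_j\log\eta_j$ on $\mathcal H$. First-order optimality gives $\sum_j\eta_j/\eta_j^*\le d$ throughout $\mathcal H$. Hence $x_j=\xi_j/\sqrt{d\eta_j^*}$ defines a point of $\mathcal X$.

For $|w|\le1/2$, let column $j$ of $W(w)$ be $\sqrt{\eta_j^*/d}\;e_i$ if $j$ is in block $i$, and $\sqrt{\eta_j^*/d}\,(dw/d_0)\,e_r$ otherwise. Using $\eta^*$ in (2) shows that
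$$\Omega(W(w))\le1,\qquad W(w)x=a+we_r.\tag{6}$$

**Lemma 9.** *For any learner reading at most $k$ coordinates from each of at most $n$ independent inputs, the transcript laws under the two hypotheses are within total variation distance $1/2$.*

*Proof.* Given $y$, the blocks are independent and each is exchangeable. We may therefore answer successive new queries to a block with its successive bits. The law of its first $q$ bits can be written as $(1-\delta)U+\delta U_{y_i}$, where $U$ does not depend on $y_i$.

We simulate the answers using queries to $y$. Mark each block independently with probability $\delta$. For an unmarked block, draw its prefix from $U$. For a marked block, query $y_i$ and draw from $U_{y_i}$. If the learner goes beyond a prefix, query $y_i$ and draw the rest of the block from its conditional law. This last event occurs for at most $k/q\le b/20$ blocks per input.

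The probability that some input has more than $b/20$ marked blocks is at most $n2^b\delta^{b/20}=1/2$. Given any other pattern of marks, the simulation queries at most $t$ bits of each codeword. The answers are then independent fair bits under both hypotheses. ∎

### 5.2 A Smooth Loss That Separates the Hypotheses

**Lemma 10.** *There are $\omega\in[ch\sqrt b,\,1/2]$ and a convex 1-Lipschitz function $f$ with $(1/\omega)$-Lipschitz gradient such that $|\mathbb E_+\partial_rf(a)-\mathbb E_-\partial_rf(a)|\ge c$.*

*Proof.* We take $f$ to be the Moreau envelope $f(z)=\min_v\{F(v)+\|z-v\|^2/(2\omega)\}$ of a convex 1-Lipschitz function $F$. It has the required regularity, and $\nabla f(z)$ is a subgradient of $F$ at a point within distance $\omega$ of $z$.

Suppose that $r\ge2$, so that $a\perp e_r$. Let $R=\rho+2h\sqrt{C_1b}$ and $\omega=\rho^2/(8R)$. Let $\Pi$ be the projection onto the ball of radius $R$ about $0$, and let $\tau=\pm1$ on $\mathcal A_\pm$. Define
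$$F(z)=\frac12\max_{a'\in\mathcal A_+\cup\mathcal A_-}\left\{\frac{\langle\Pi a',z\rangle}R-\frac{\|\Pi a'\|^2}{2R}+\tau(a')z_r\right\}.$$
Each affine piece is $2^{-1/2}$-Lipschitz. At $z=a$, piece $a'$ has value $(\|a\|^2-\|a-\Pi a'\|^2)/(4R)$.

By (5), $\|a\|\le R-\rho$ with probability at least $3/4$. On this event $\Pi a=a$, and every $a'$ of the opposite sign has $\|a-\Pi a'\|\ge\rho$. Such pieces lie at least $2\omega$ below piece $a$, so they remain inactive within distance $\omega$ of $a$. Thus $\partial_rf(a)=\tau(a)/2$ on this event. Since $|\partial_rf|\le1/2$ everywhere, we get $\mathbb E_+\partial_rf(a)\ge1/4$ and $\mathbb E_-\partial_rf(a)\le-1/4$.

If $r=1$, the two laws of $a/h$ are $P_0$ and $P_1$. The second moment bound gives an integer $u_0$ with $P_0(u_0)\ge c$, and $P_1(u_0)=0$. Their tail probabilities therefore differ by at least $c/2$ at one of the thresholds $v=u_0\pm1/2$. Take $F(z)=(z-hv)_+$ and $\omega=h/4$. ∎

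### 5.3 Completing the Proofs

*Proof of the lower bounds in Theorem 5.* Let $\theta=\min\{1,\beta\omega\}$. Under hypothesis $\pm$, an example is equally likely to be of either of two types:

- its input follows hypothesis $\pm$, and its loss is $\theta f$;
- its input follows the equal mixture of the two hypotheses, and its loss is $z\mapsto-\theta\langle\nabla f(a),z\rangle$.

Both losses are admissible. Examples of the second type have the same law under both hypotheses, so Lemma 9 still applies.

Let $\mathcal L_\pm$ be the two risks. At $W(0)$, the contributions of the two types to $\nabla(\mathcal L_++\mathcal L_-)$ cancel. Hence $W(0)$ minimizes this convex sum. It follows that the two excess risks of any feasible $W$ add up to at least $\mathcal L_+(W(0))-\min\mathcal L_+$.

By (6), the function $w\mapsto\mathcal L_+(W(w))$ has a $(\theta/\omega)$-Lipschitz derivative. Its derivative at $0$ is $\theta\kappa$, where
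$$\kappa=\tfrac14\big(\mathbb E_+\partial_rf(a)-\mathbb E_-\partial_rf(a)\big),\qquad c\le|\kappa|\le\tfrac12.$$
The feasible step $w=-\kappa\omega$ therefore decreases it by at least $\Delta=\theta\kappa^2\omega/2$.

The excess risks are nonnegative and sum to at least $\Delta$, and the transcript laws share mass at least $1/2$. One hypothesis thus forces expected excess risk at least $\Delta/4$. By (4) and Lemma 10,
$$\Delta\ge c\min\{\omega,\beta\omega^2\}\ge c\min\{\varepsilon,\beta\varepsilon^2\}.$$

For inner samples, choose $d=21000k$ and let $w$ be the first decision coordinate. A draw picks a uniform index $j\le d$. It returns the map $w\mapsto\xi_je_i+we_r$ if $j$ lies in block $i$, and $w\mapsto we_r$ otherwise. Its mean is $a+we_r$, and both moment assumptions hold. Since $k$ draws can be simulated with $k$ attribute queries, the same argument applies. ∎

For the lower bound in Corollary 7, take $W=W(0)$ and $f(z)=\min\{1,\operatorname{dist}(z,\mathcal A_-)\}$. By (4) and (5), the two risks differ by at least $\rho\ge c\varepsilon$. Lemma 9 then forces mean absolute error at least $\rho/4$ under one hypothesis.

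## 6 Discussion

We have shown that each doubling of the number of examples buys a constant number of additional degrees of debiasing, up to the budget $k$. These degrees improve the worst-case rate only once they outnumber the output coordinates. Several questions remain.

First, our bounds are statistical. The optimal learner is efficient when $r\ge\Lambda$, since it is then the plug-in method. For smaller $r$, it involves $r$-dimensional Fourier integrals and large constants, and we make no claim about its running time.

Second, the lower bound uses a worst-case loss, namely a smoothed maximum of affine functions, and it applies to learners that return a feasible parameter. Particular losses, such as the softmax cross-entropy, may admit faster rates.

Finally, we have assumed that $n$ is large enough for bias to dominate sampling error. It would be useful to determine how the two interact below the polynomial thresholds of Theorem 5, where the rate should depend on the geometry of $\mathcal H$.

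## Appendix A: Proof of Lemma 8

**The Two Laws.** Let $\chi(t)=(t-1/2)_+^4$ and $v=(2-z-z^{-1})/4$. Define real coefficients $\lambda_u$ through the Bernstein polynomial
$$\Theta(z)=\sum_{|u|\le2m}\lambda_uz^u=\sum_{j=0}^{2m}\binom{2m}j\chi\Big(\frac j{2m}\Big)v^j(1-v)^{2m-j}.$$
The terms with $j\le m$ vanish. Also, $v=-(1-z)^2/(4z)$ and $\|v\|_1=\|1-v\|_1=1$. Factoring out $v^m$ and using submultiplicativity of $\|\cdot\|_1$ gives
$$\Theta(z)=(1-z)^{2m}\sum_{u=-2m}^0\lambda_u'z^u,\qquad \sum_u|\lambda'_u|\le1.\tag{7}$$

Since $\Theta(1)=0$ and $\Theta(-1)=1/16$, the positive and negative parts of $\lambda$ have the same mass, which is at least $1/32$. Normalize them to obtain $P_0$ and $P_1$.

On $[0,1]$, each derivative of a Bernstein polynomial is bounded by the supremum of the corresponding derivative of the underlying function. Here $\chi$ has bounded weak derivatives through order four, and $v=\sin^2(\vartheta/2)$ at $z=e^{i\vartheta}$. Thus $\vartheta\mapsto\Theta(e^{i\vartheta})$ has fourth derivative bounded independently of $m$. Integration by parts gives $|\lambda_u|\le C/u^4$ for $u\ne0$, which proves the second moment bound. The strings are well defined because $2mG\le N/4$.

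**Exact Matching.** Given $j$ ones in total, the probability of a specified prefix of length $q$ is a polynomial in $j$ of degree at most $q$. By (7), $\lambda$ annihilates every polynomial of degree less than $2m$. The prefix laws are therefore identical when $m=q$.

**Approximate Matching.** Apply dropout to the string, keeping each bit independently with probability $\alpha=q/N\le1/2$. Given $j$ ones, the numbers of surviving ones and zeros have generating function $A^jB^{N-j}$, where $A=1-\alpha+\alpha z_1$ and $B=1-\alpha+\alpha z_2$. By (7),
$$\sum_u\lambda_uA^{N/2+Gu}B^{N/2-Gu}=(B^G-A^G)^{2m}\sum_u\lambda'_uA^{N/2+Gu}B^{N/2-Gu-2mG}.\tag{8}$$

Let $l=\lfloor N/(8m)\rfloor\ge N/(16m)$. All exponents in the last sum are at least $N/4\ge2ml$, and $\|A\|_1=\|B\|_1=1$. The norm of (8) is thus at most $\|(B^G-A^G)A^lB^l\|_1^{2m}$.

A binomial law is unimodal, and its largest atom is at most the reciprocal of its standard deviation. Hence $\|(z_1-1)A^l\|_1\le2\sqrt{2/(l\alpha)}$, and likewise for $B$. Since $B-A=\alpha(z_2-1)-\alpha(z_1-1)$,
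$$\|(B^G-A^G)A^lB^l\|_1\le G\,\|(B-A)A^lB^l\|_1\le4G\sqrt{2\alpha/l}\le\frac{23G\sqrt{mq}}N\le0.1.$$
After normalization, the two laws of the surviving counts are within total variation distance $16\cdot100^{-m}$.

By exchangeability, this distance equals $\mathbb E\,\mathrm{TV}_K$, where $K\sim\mathrm{Binomial}(N,\alpha)$ and $\mathrm{TV}_j$ is the distance between the laws of the first $j$ bits. The sequence $\mathrm{TV}_j$ is nondecreasing. The integer mean $q$ of $K$ is also a median, so $\Pr(K\ge q)\ge1/2$. Therefore $\mathrm{TV}_q\le32\cdot100^{-m}\le e^{-m}$. ∎
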